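\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{\bf Two-Sample Mean Test Based On A Conditional Prepivot: Asymptotic Level Control In Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests that compare two mean vectors through the largest of $p$ marginal $t$-statistics are usually calibrated by approximating the null distribution of this maximum, which restricts the dimension. We study instead its conditional prepivot, known for normal data as the spacing statistic. We add two safeguards: sample correlations are capped, and rejection is withheld when an empirical Lindeberg ratio exceeds a threshold. Suppose that the sample sizes are comparable and that the squared standardized marginals are uniformly integrable. We prove that the type I error exceeds the nominal level by at most any given tolerance once the threshold is small and the total sample size $N$ is large. Neither requirement depends on $p$ or on the dependence among the variables. A step-down version controls the familywise error in the same sense. If, in addition, the absolute correlations are bounded by a constant below the cap and $\log p=o(N)$, then the safeguards are asymptotically inactive and the prepivot is asymptotically uniform. This range cannot be enlarged, even for independent normal variables. In the same setting, with $p\to\infty$, we obtain an asymptotic power formula for all alternatives whose effect sizes tend to zero.

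\medskip\noindent
\textit{keywords}: High dimensional mean test; Prepivoting; Spacing test; Self-normalization; Arbitrary dependence; Stein's method; Sparse alternatives
\end{abstract}

\section{Introduction}

In genomics and imaging, two groups of subjects are often compared on far more variables than there are subjects. The variables can be skewed, heavy tailed and strongly dependent, and a small sample says little about their joint distribution. A test of equal means should therefore rely on that distribution as little as possible.

Sum-of-squares tests \cite{BS,CQ} are suited to many small differences, and maximum-type tests \cite{CLX} to a few large ones. The known calibrations of a maximum limit the dimension $p$ in terms of the total sample size $N$. Normal calibration of the marginal $t$-statistics is accurate for $\log p=o(N^{1/3})$, and bootstrap calibration, under stronger moment conditions, for $\log p=o(N^{1/2})$ \cite{FHY,LS}. The multiplier bootstrap allows general correlations when the tails are subexponential and $\log p=o(N^{1/5})$ \cite{CCK,CCKK}. Wu et al.\ \cite{WGZ} treat self-normalized maxima under finitely many moments. Su and Zhao, as reported in \cite[Sections 1.1 and 1.5]{JP}, have found the limits of Gaussian approximation for self-normalized sums with three moments. These are $\log p=o(N^{1/3})$ if the correlations stay away from one, and $p=o(N^{1/2})$ under arbitrary dependence.

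Ghosh et al.\ \cite{GAH} proposed to use Beran's prepivoting \cite{Beran} to get a maximum-type test that needs neither resampling nor a precision matrix. They prepivot each $t$-statistic by an Edgeworth expansion. Assuming eight moments, Cram\'er's condition and weak dependence, they state an extreme value limit for $\log p=o(N^2)$. That range is too wide for their statistic. For independent standard normal variables, equal sample sizes and $\log p=N^{2/3}$, the largest squared $t$-statistic is $2\log p+\{2+o_p(1)\}N^{1/3}$. A polynomial correction of the normal tail cannot absorb this excess. We ask whether a different prepivot achieves their aim.

We prepivot the largest statistic by its conditional distribution given that it is the largest. For normal data with known covariance this is the exact spacing test of Taylor et al.\ \cite{TLT}; see also \cite{LTTT,LSST,ADM}. The closest earlier results concern its use with non-normal data. It is asymptotically valid in fixed dimension \cite{TRTW,AKM}. Tian and Taylor \cite[Corollary 2]{TT} prove validity in a regression model with correlations bounded away from one, when $(\log p)^{14+\delta}=o(N)$ for some $\delta>0$. Tibshirani et al.\ \cite{TRTW} show that it can fail when $\log p/N\to\infty$.

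Our main result is that, with two observable safeguards, the test controls its asymptotic level with no condition on $p$ and no condition on the dependence. We assume only comparable sample sizes and uniformly integrable squares of the standardized marginals. When the correlations stay away from $\pm1$, the level is asymptotically exact for $\log p=o(N)$, and this range is sharp. It is the same for data with just over two moments as for normal data. The test is not randomized and takes $O(Np)$ operations.

Section 2 defines the test and states the results on its level and power. Section 3 gives examples, and Section 4 discusses limitations. All proofs are in the Appendix.

\section{Methodology}

Let $\bm X_1,\ldots,\bm X_n$ and $\bm Y_1,\ldots,\bm Y_m$ be independent \textit{i.i.d.} samples in $\mathbb R^p$, and put $N=n+m$. The dimension and both distributions may change with $N$. The $j$th components have means $\mu_{xj},\mu_{yj}$ and variances $\sigma^2_{xj},\sigma^2_{yj}$. We test
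\[
\mathrm H_0:\bm\mu_x=\bm\mu_y\quad\text{vs.}\quad \mathrm H_1:\bm\mu_x\neq\bm\mu_y .
\]
Let $v_j^2=\sigma^2_{xj}/n+\sigma^2_{yj}/m$, and let $\hat v_j^2$ be its plug-in estimate, with divisors $n$ and $m$ in the sample variances. The roots and the standardized signals are
\[
t_j=(\bar X_j-\bar Y_j)/\hat v_j,\qquad \theta_j=(\mu_{xj}-\mu_{yj})/v_j .
\]
Let $(\rho_{jk})$ be the correlation matrix of $\bar{\bm X}-\bar{\bm Y}$. To treat both signs together, indices range over $\{\pm1,\ldots,\pm p\}$, and variable $-j$ is the negative of variable $j$. Thus $t_{-j}=-t_j$, $\theta_{-j}=-\theta_j$ and $\rho_{j,-j}=-1$. We write $\bar\Phi=1-\Phi$ for the standard normal tail.

\subsection{Overview On Conditional Prepivoting}

Prepivoting evaluates an estimated distribution function of a root at the root itself. A conditional distribution function can be used in the same way. Suppose for a moment that the $t_j$ are jointly normal with mean zero and covariances $\rho_{jk}$. The residuals $t_k-\rho_{jk}t_j$ are independent of $t_j$, and $t_j$ is the largest root exactly when
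\[
t_j\ \ge\ \max_{k\ne j}\frac{t_k-\rho_{jk}t_j}{1-\rho_{jk}}
\ =\ t_j-\min_{k\ne j}\frac{t_j-t_k}{1-\rho_{jk}} .
\]
Given this event and the residuals, $t_j$ is a standard normal variable truncated from below. Its conditional tail probability is therefore uniform \cite{TLT,LSST}. This pivot involves only a ratio of two nearby tail probabilities. Such a ratio can be accurate when both probabilities are wrong by a large factor.

\subsection{Proposed Test Method}

Let $J$ maximize $t_j$, with ties broken by a fixed ordering, and put $M=t_J$. Let $M_2$ be the second largest of $|t_1|,\ldots,|t_p|$, with $M_2=0$ if $p=1$. Define the studentized residuals and the sample correlations by
\[
u_{ij}=\frac{X_{ij}-\bar X_j}{n\hat v_j}\ \ (i\le n),\qquad
u_{n+i,j}=-\frac{Y_{ij}-\bar Y_j}{m\hat v_j}\ \ (i\le m),\qquad
\hat\rho_{jk}=\sum_{i=1}^Nu_{ij}u_{ik}.
\]
Fix a cap $r\in(0,1)$. The conditional prepivot is
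\begin{equation}\label{U}
U=\frac{\bar\Phi(M)}{\bar\Phi(M-D)},\qquad
D=\min_{k\ne J}\frac{M-t_k}{1-\min(\hat\rho_{Jk},r)} .
\end{equation}
The choice $k=-J$ shows that $0\le D\le M$. We also compute
\begin{equation}\label{Lhat}
\hat L=\sum_{i=1}^Nu_{iJ}^2\min\{1,(1+M_2)|u_{iJ}|\}.
\end{equation}
This Lindeberg ratio is a sample version, for the leading variable, of the truncated moments used in \cite{JSW}. If some $\hat v_j$ vanishes, we set $U=\hat L=1$. Given a level $\alpha\in(0,1)$ and a threshold $\epsilon>0$, the test is
\begin{equation}\label{test}
\text{reject }\mathrm H_0\quad\text{if}\quad U\le\alpha\ \text{ and }\ \hat L\le\epsilon .
\end{equation}
Only one row of the sample correlation matrix is needed.

\subsection{Level and power of the suggested test}

We use the following assumptions throughout.
\begin{itemize}
\item[(B1)] For each $j$, $\sigma_j^2=\sigma_{xj}^2+\sigma_{yj}^2$ is positive and finite. Each of the variables $\zeta=(X_{1j}-\mu_{xj})/\sigma_j$ and $\zeta=(Y_{1j}-\mu_{yj})/\sigma_j$ satisfies $\E\,\zeta^2\ind\{|\zeta|>B\}\le\omega_0(B)$ for all $B>0$. Here $\omega_0$ is a fixed positive function with $\omega_0(B)\to0$ as $B\to\infty$.
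\item[(B2)] $\min(n,m)\ge c_0N$ for a fixed $c_0>0$.
\end{itemize}
Assumption (B1) concerns one variable at a time. It holds if the standardized moments of some order $2+\delta$ are bounded. Some restriction on the tails is needed even for $p=1$ \cite{BaSa}.

\begin{theorem}\label{th1}
Assume (B1) and (B2), and let $\eta>0$. There are $\epsilon>0$ and $N_0$, depending only on $\alpha,r,\eta,c_0$ and $\omega_0$, such that under $\mathrm H_0$,
\[
\PP(U\le\alpha,\ \hat L\le\epsilon)\le\alpha+\eta
\]
for every $N\ge N_0$, every $p\ge1$ and every dependence structure among the components.
\end{theorem}
\noindent\textbf{Proof.} See Appendix.

\medskip
In particular, for any thresholds $\epsilon_N\to0$, the asymptotic level is at most $\alpha$, uniformly in $p$.

The test also identifies variables. If it rejects, declare that the means of variable $|J|$ differ, delete this variable, and apply (\ref{test}) to the remaining ones with the same $\alpha$ and $\epsilon$. Stop at the first failure to reject.

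\begin{corollary}\label{cor}
Assume (B1) and (B2), and take $\epsilon$ and $N\ge N_0$ as in Theorem \ref{th1}. For every $p$ and all $\bm\mu_x,\bm\mu_y$, this procedure makes a false declaration with probability at most $\alpha+\eta$.
\end{corollary}
\noindent\textbf{Proof.} See Appendix.

\medskip
The bound in Theorem \ref{th1} need not be attained. For instance, $U=1$ if every variable is recorded twice. Exactness holds once near-duplicates are excluded.
\begin{itemize}
\item[(B3)] $\max_{1\le j<k\le p}|\rho_{jk}|\le r_1$ for a fixed $r_1\in[0,r)$.
\end{itemize}
The correlation matrix may still be dense or singular.

\begin{theorem}\label{th2}
(a) Assume $\mathrm H_0$, (B1)--(B3) and $\log p=o(N)$. Then $\hat L\to0$ in probability, and
\[
\PP(U\le\alpha)\to\alpha\qquad\text{for every }\alpha\in(0,1).
\]
The same limit holds if the cap is omitted from (\ref{U}).

(b) Let $n=m$, let all components of both samples be independent standard normal, and let $\log p/N\to c\in(0,\infty)$. Then $\PP(U\le\alpha)\to\alpha^{\exp(-2c)}>\alpha$.
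\end{theorem}
\noindent\textbf{Proof.} See Appendix.

\medskip
Under the conditions of (a), test (\ref{test}) has limiting size $\alpha$ for each fixed $\epsilon$, and hence also when $\epsilon_N\to0$ slowly enough. Part (b) shows that the range in (a) is sharp. It also shows that the condition on $\hat L$ cannot be dropped from Theorem \ref{th1}.

We turn to power. Let $\bm Z$ be a centered normal vector with covariances $\rho_{jk}$, and put $\gamma(\bm\theta)=\E\|\bm Z+\bm\theta\|_\infty$.

\begin{theorem}\label{th3}
Assume (B1) and (B2), and fix $\epsilon>0$ and $\eta\in(0,1)$.

(a) Let $p$ and the dependence be arbitrary. Suppose that exactly one variable has unequal means, and let $M_0$ be the largest $|t_j|$ among the others. If $\|\bm\theta\|_\infty\to\infty$, $M_0=o_p(N^{1/2})$ and $\PP\{M_0\le(1-\eta)\|\bm\theta\|_\infty\}\to1$, then the power of (\ref{test}) tends to one.

(b) Assume (B3), and suppose that $\log p+\|\bm\theta\|_\infty^2$ tends to infinity and is $o(N)$. Then
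\begin{equation}\label{power}
\PP(U\le\alpha,\ \hat L\le\epsilon)=\E\big[\alpha^{\,1-\theta_J/\gamma(\bm\theta)}\big]+o(1).
\end{equation}
This tends to one in each of the following cases:
\begin{itemize}
\item[(i)] $\|\bm\theta\|_\infty/\sqrt{\log(2p)}\to\infty$;
\item[(ii)] $p\to\infty$, at most $p^{o(1)}$ variables have unequal means, and $\|\bm\theta\|_\infty\ge(1+\eta)\gamma(\bm0)$.
\end{itemize}
\end{theorem}
\noindent\textbf{Proof.} See Appendix.

\medskip
Case (i) is the signal condition of \cite{GAH}. For case (ii), Lemma \ref{le3} shows that $M/\gamma(\bm0)\to1$ in probability under $\mathrm H_0$. So $\gamma(\bm0)$ is, to first order, the critical value that one would use for $M$ if its null distribution were known.

\section{Examples}

\textbf{Compound symmetry.} Model (M3) of the simulations in \cite{GAH} has $\rho_{jk}=0.4$ for all $1\le j<k\le p$, so the dependence does not decay. Take $r>0.4$ and comparable sample sizes. Theorem \ref{th2} gives an asymptotically exact level for $\log p=o(N)$, whether the marginals are gamma, binary or Student's $t$ with three degrees of freedom. Here $\gamma(\bm0)\sim\sqrt{1.2\log p}$ as $p\to\infty$. The test thus detects very sparse signals below the Bonferroni threshold $\sqrt{2\log p}$.

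\medskip\noindent
\textbf{Arbitrarily many variables.} Suppose that in each group the centered variables are linear combinations of a random vector $\bm F\in\mathbb R^q$, with the same nonzero loadings in both groups. Let $q$ and the two distributions of $\bm F$ be fixed, with finite nonsingular covariances. Then (B1) holds. The roots of the variables with equal means are bounded by a $q$-dimensional Hotelling-type statistic, so $M_0=O_p(1)$. Under (B2), Theorem \ref{th3}(a) shows that a single signal with $\|\bm\theta\|_\infty\to\infty$ is detected, however large $p$ is.

\section{Discussion}

With two safeguards, conditional prepivoting gives a maximum-type test whose asymptotic level is controlled under marginal assumptions alone. Data splitting \cite{Cox} also works in every dimension, but its outcome depends on an arbitrary split. Test (\ref{test}) is a symmetric function of each sample. The proof of Theorem \ref{th1} never compares the law of $M$ with that of a normal maximum. It shows that normal integration by parts holds approximately in the direction of the leading variable.

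The results have three limitations. First, the proof gives no numerical values for $\epsilon$ and $N_0$, and we report no simulations. Second, without (B3) the test can be conservative. Third, for small $\epsilon$ it withholds rejection when two roots are of order $N^{1/2}$, even if both are true signals. When $\log p=o(N)$, this is repaired by also rejecting if $M>\{N\log(2p)\}^{1/4}$. By Lemma \ref{le1}, that event has vanishing probability under $\mathrm H_0$. Its probability tends to one if $\|\bm\theta\|_\infty/N^{1/2}$ is bounded away from zero.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Assumptions (B1) and (B2) are in force, and limits are taken along an arbitrary sequence of models with $N\to\infty$. Put
\[
\xi_{ij}=\frac{X_{ij}-\mu_{xj}}{nv_j}\ \ (i\le n),\qquad
\xi_{n+i,j}=-\frac{Y_{ij}-\mu_{yj}}{mv_j}\ \ (i\le m).
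\]
The rows of this array are independent and centered. They are identically distributed within $I_x=\{1,\ldots,n\}$ and within $I_y=\{n+1,\ldots,N\}$, and $\sum_i\E\xi_{ij}\xi_{ik}=\rho_{jk}$. With $\omega(B)=c_0^{-2}\omega_0(c_0B)$,
\begin{equation}\label{ui}
\sum_i\max_j\E\,\xi_{ij}^2\ind\{|\xi_{ij}|>BN^{-1/2}\}\le\omega(B).
\end{equation}
Truncation then gives $\E|\sum_{i\in I}(\xi_{ij}^2-\E\xi_{ij}^2)|\to0$, uniformly in $j$ and $I$.

Let $\xi_j\in\mathbb R^N$ be the $j$th column, and let $\Pi$ be the orthogonal projection that subtracts the two group averages. Write
\[
S_j=\sum_i\xi_{ij},\qquad W_j=\|\Pi\xi_j\|,\qquad \nu_j=(1+\|\xi_j\|^2)^{1/2}.
\]
Then $t_j=(S_j+\theta_j)/W_j$ and $(u_{ij})_i=\Pi\xi_j/W_j$.

Let $\xi'$ be an independent copy of the array, and let $\E'$ integrate over $\xi'$ only. A superscript $i$ means that a statistic is recomputed with row $i$ taken from $\xi'$. Random indices such as $J$ are always those of the original data.

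We use three standard inequalities.
\begin{itemize}
\item Efron--Stein \cite[Theorem 3.1]{BLM}: $\Var F\le\sum_i\E(F-F^i)_+^2$.
\item Contraction with offsets \cite{MZ}: for independent random signs $\varepsilon_i$, real numbers $c_j,y_{ij}$ and a function $\varphi$ with Lipschitz constant $a$,
$\E\max_j\{c_j+\sum_i\varepsilon_i\varphi(y_{ij})\}\le\E\max_j\{c_j+a\sum_i\varepsilon_iy_{ij}\}$.
\item Sudakov \cite[Chapter 13]{BLM}: under (B3), $\gamma(\bm0)\ge c\sqrt{(1-r_1)\log p}$ for an absolute $c>0$.
\end{itemize}

The first lemma replaces $\log p$ by an effective quantity. For $I\subset\{1,\ldots,N\}$ let
\[
Q(I)=\max_j\frac{(\sum_{i\in I}\xi_{ij})^2}{1+\sum_{i\in I}\xi_{ij}^2},\qquad
\ell^*=1+\E Q(I_x)+\E Q(I_y).
\]

\begin{lemma}\label{le1}
(a) $\E\max_jS_j^2/\nu_j^2\le2\ell^*$ and $\ell^*\le1+32\log(2p)$.

(b) If $\ell^*=o(N)$, then $\max_j\|\xi_j-\Pi\xi_j\|/\nu_j=o_p(1)$, and the event $\mathcal G=\{W_j\ge\nu_j/2\text{ for all }j\}$ has probability tending to one.

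(c) If $\mathrm H_0$ holds and $\ell^*\to\infty$, then with probability tending to one, either some $W_j$ vanishes or $M_2\ge\sqrt{\ell^*}/4$.
\end{lemma}

\begin{proof}
(a) The first bound follows from $S_j^2/\nu_j^2\le2Q(I_x)+2Q(I_y)$. For the second we use the method of mixtures \cite{PKL}. Fix $j$ and $I$, and write $S=\sum_I\xi_{ij}$ and $R=\sum_I\xi_{ij}^2$. Since $e^{x-x^2}\le1+x+x^2$ for all real $x$, we have $\E\exp\{aS-a^2(1+R)\}\le1$ for all real $a$. Integrating against $\pi^{-1/2}e^{-a^2}da$ gives
\[
\E\,(2+R)^{-1/2}\exp[S^2/\{4(2+R)\}]\le1 .
\]
By the Cauchy--Schwarz inequality and $\E R\le1$, we get $\E\exp[S^2/\{16(1+R)\}]\le2$. Summing over the $p$ variables and using Jensen's inequality gives $\E Q(I)\le16\log(2p)$.

(b) The first claim follows from $\|\xi_j-\Pi\xi_j\|^2/\nu_j^2\le Q(I_x)/n+Q(I_y)/m$. If $\|\xi_j\|^2\ge1/2$, then $\|\xi_j\|^2\ge\nu_j^2/3$. So it remains to show that $\delta_N=\PP(\min_j\|\xi_j\|^2<1/2)\to0$.

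Fix $B$ with $\omega(B)\le1/4$. Put $y_{ij}=N^{1/2}\xi_{ij}$, $\varphi(y)=\min(y^2,B^2)$ and $\kappa=(\ell^*/N)^{1/2}$, so that $\kappa\le1/4$ eventually. Adjoin a zero column to the array, and let
\[
F=\max_j\sum_i\{\E\varphi(y_{ij})-\varphi(y_{ij})-\kappa y_{ij}^2\}\ \ge0 .
\]
Each original column has $\sum_i\E\varphi(y_{ij})\ge3N/4$, so $\E F\ge\delta_NN/8$. We now apply Jensen's inequality, random exchange of the rows of $y$ and $y'$, and contraction:
\begin{align*}
\E F&\le\kappa N+\E\max_j\sum_i\{\varphi(y'_{ij})-\varphi(y_{ij})-\kappa y_{ij}^2-\kappa y_{ij}'^2\}\\
&\le\kappa N+2\E\max_j\sum_i\{\varepsilon_i\varphi(y_{ij})-\kappa y_{ij}^2\}\\
&\le\kappa N+2\E\max_j\sum_i\{2B\varepsilon_iy_{ij}-\kappa y_{ij}^2\}.
\end{align*}
Condition on the signs and maximize separately over the rows with $\varepsilon_i=1$ and those with $\varepsilon_i=-1$. The set of columns is symmetric, and by Jensen's inequality restoring the omitted rows costs at most $\kappa N$. So each of the two expected maxima is at most
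\[
\kappa N+\E\max_j\{2BN^{1/2}S_j-\kappa N(\nu_j^2-1)\}
\le2\kappa N+\frac{B^2}{\kappa}\E\max_j\frac{S_j^2}{\nu_j^2}.
\]
Hence $\E F\le9\kappa N+8B^2\ell^*/\kappa=o(N)$, and $\delta_N\to0$.

(c) Say $\E Q(I_x)\ge\E Q(I_y)$. Take disjoint $I_1,I_2\subset I_x$ of size $\lfloor n/2\rfloor$. Since $Q(I_x)\le3\{Q(I_1)+Q(I_2)+1\}$, the common mean $q$ of $Q(I_1)$ and $Q(I_2)$ is at least $(\ell^*-7)/12$. Write
\[
Q=Q(I_1)=\max_{1\le j\le p}\ \max_{a\in\mathbb R}\Big\{\sum_{i\in I_1}(2a\xi_{ij}-a^2\xi_{ij}^2)-a^2\Big\}.
\]
A maximizer $(j_1,\hat a)$ satisfies $\hat a^2(1+\sum_{I_1}\xi_{ij_1}^2)=Q$. Using this pair as a candidate in $Q^i$, and also $Q^i\ge0$, we obtain for $i\in I_1$
\[
(Q-Q^i)_+\le2|\hat a|(|\xi_{ij_1}|+|\xi'_{ij_1}|)+Q\min(1,\xi_{ij_1}'^2).
\]
The Efron--Stein inequality and (\ref{ui}) give $\Var Q\le16q+o(1)\E Q^2$. Thus $Q/q\to1$ in probability.

The rows outside $I_1$ are independent of $j_1$. They add $O_p(1)$ to $S_{j_1}$ and at most $1+o_p(1)$ to $\|\xi_{j_1}\|^2$. Therefore, when the roots are defined,
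\[
t_{j_1}^2\ge S_{j_1}^2/\|\xi_{j_1}\|^2\ge\{1-o_p(1)\}q .
\]
The same holds for the maximizer $j_2$ in $Q(I_2)$. Finally, by independence and Chebyshev's inequality,
\[
\PP\{j_1=j_2,\ Q(I_2)\ge q/2\}\le\max_j\PP\Big\{\Big(\sum_{I_2}\xi_{ij}\Big)^2\ge q/2\Big\}\le2/q\to0 .
\]
So two distinct variables have $t_j^2\ge\ell^*/16$ with probability tending to one.
\end{proof}

The next lemma is the main step. Let $H=-\log\bar\Phi$, and let $\psi=1/H'$ be the Mills ratio. Recall that $H'(t)>\max(t,0)$, $0<H''<1$ and $\psi'(t)=t\psi(t)-1$. On $[-1,\infty)$ the functions $\psi,\psi',\psi''$ and $(1+t)\psi(t)$ are bounded. For a scale $s\ge1$ and $\epsilon_N>0$, put
\[
\varphi_s(x)=x^2\min(1,s|x|),\qquad L_j=\sum_i\varphi_s(\xi_{ij}/\nu_j),\qquad
\lambda_j=\min\{1,(2-L_j/\epsilon_N)_+\}.
\]

\begin{lemma}\label{le2}
Let $\epsilon_N\to0$, and let $s=s_N\ge1$ satisfy
\[
s^2=o(N),\qquad \ell^*+\|\bm\theta\|_\infty^2=O(s^2),\qquad \log\{(1+M)/s\}=O_p(1).
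\]
Let $a_j\in[0,2]$ be nonrandom numbers with $1-a_J-\theta_J\psi(M)/W_J=o_p(1)$. Then
\[
\limsup\ \E\big[\lambda_J(\ind\{U\le\alpha\}-\alpha^{a_J})\big]\le0 .
\]
If also $\PP(\max_{k\ne J}\hat\rho_{Jk}\le r)\to1$, then the expectation tends to zero.
\end{lemma}

\begin{proof}
We use Stein's method \cite{CGS}. The counting in Step 3 is in the spirit of Kane's bound \cite{Kane} on the average sensitivity of an intersection of halfspaces.

\medskip\noindent\textit{Step 1: test functions.}
Let $V_j=\max(W_j,\nu_j/2)$. Within this proof redefine
\[
t_j=\frac{S_j+\theta_j}{V_j},\qquad
\hat\rho_{jk}=\frac{\langle\Pi\xi_j,\Pi\xi_k\rangle}{V_jV_k}\ \ (k\ne\pm j),\qquad \hat\rho_{j,-j}=-1,
\]
and compute $J,M,D,U$ from these. Nothing changes on $\mathcal G$, and now $\E M=O(s)$ by Lemma \ref{le1}(a). Put
\[
d_{jk}=1-\min(\hat\rho_{jk},r)\in[1-r,2],\qquad D_{jk}=\frac{t_j-t_k}{d_{jk}},\qquad D_j=\min_{k\ne j}D_{jk}.
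\]
Let $K$ attain the minimum in $D=D_J$.

Define $G_j(w)=\alpha^{a_j}\int_0^{\min\{w_+,\,\log(1/\alpha)\}}e^{a_jy}\,dy$, and let $G_j'\in[0,1]$ be its right derivative. For $w\ge0$ and all real $w'$,
\begin{gather}
a_jG_j(w)-G_j'(w)=\ind\{w\ge\log(1/\alpha)\}-\alpha^{a_j},\label{stein}\\
G_j(w')\le G_j(w)+G_j'(w)(w'-w)+(w'-w)^2+(w')_- .\label{semi}
\end{gather}
The second relation holds because $G_j(w)-w^2$ is concave on $[0,\infty)$ and $G_j$ vanishes on $(-\infty,0]$.

Fix $A\ge2$. Choose a smooth $\chi_0:\mathbb R\to[0,1]$ that equals one on $[1/A,A]$, vanishes outside $(1/(2A),2A)$, and has $|y\chi_0'(y)|$ bounded by an absolute constant. Put $\chi(t)=\chi_0((1+t)/s)$ and $f=\chi\psi$. Constants $C$, and those implied by $O(\cdot)$, may depend on $A,\alpha,r$ and the bounds in the hypotheses, but not on $N$ or $p$. We have $0\le f\le C/s$ and $|f'|+|f''|\le C$. Set
\[
\Psi_j(t,d)=f(t)\,G_j\{H(t)-H(t-d)\},\qquad g_j=\lambda_j\Psi_j(t_j,D_j).
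\]
The function $\Psi_j$ is nondecreasing in $d$, and $0\le\Psi_j\le\min(C/s,d_+)$. In particular, $g_j=0$ for $j\ne J$. With $w=-\log U$, the coefficients of the linearization of $\Psi_J$ at $(M,D)$ are
\begin{align*}
\Gamma_1&=f'(M)G_J(w)+f(M)G_J'(w)\{H'(M)-H'(M-D)\},\\
\Gamma_2&=f(M)G_J'(w)H'(M-D).
\end{align*}
They satisfy $|\Gamma_1|\le C$ and $0\le\Gamma_2\le1$.

\medskip\noindent\textit{Step 2: a one-sided expansion.}
Define
\begin{gather*}
h_{ij}=\frac{\xi'_{ij}-\xi_{ij}}{V_j},\qquad
k_i=\frac{h_{iJ}-h_{iK}}{d_{JK}},\qquad
l_i=\lambda_J(\Gamma_1h_{iJ}+\Gamma_2k_i),\\
e_i=\sum_{j\in\{J,K\}}\frac{|\xi_{ij}|+|(\Pi\xi_j)_i|+|\xi'_{ij}|}{\nu_j},\qquad
\Delta_i=\max_jt_j^i-t_J^i .
\end{gather*}
For every sample, $\sum_i\E'e_i^2\le C$ and $|h_{iJ}|+|h_{iK}|+|l_i|\le Ce_i$. We claim that
\begin{equation}\label{upper}
g_J^i\le g_J+l_i+R_i,\qquad R_i=C\{se_i^2+\Delta_i+(\lambda_J^i-\lambda_J)_+\}.
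\end{equation}

For $j,k\in\{J,K\}$, replacing row $i$ changes $\langle\Pi\xi_j,\Pi\xi_k\rangle$ by at most $3e_i^2\nu_j\nu_k$, and $\nu_j^2$ by at most $e_i^2\nu_j^2$. Since $|t_K|\le M$, it follows that for $e_i\le1/10$,
\begin{equation}\label{incr}
\begin{gathered}
V_j^i/V_j=1+O(e_i^2),\qquad d^i_{JK}=d_{JK}+O(e_i^2),\\
t_J^i=M+h_{iJ}+O\{(1+M)e_i^2\},\qquad D^i_{JK}=D+k_i+O\{(1+M)e_i^2\}.
\end{gathered}
\end{equation}
As $D_J^i\le D_{JK}^i$ and $\Psi_J\le C$, the claim will follow from
\begin{equation}\label{upper2}
\Psi_J(t_J^i,D_{JK}^i)\le\Psi_J(M,D)+\Gamma_1h_{iJ}+\Gamma_2k_i+C(se_i^2+\Delta_i).
\end{equation}
Let $c_1\le1/10$ be a small positive constant. There are three cases.

If $e_i>c_1/s$, then (\ref{upper2}) holds because $1/s$ and $e_i$ are both $O(se_i^2)$.

If $e_i\le c_1/s$ and $1+M\ge4As$, then (\ref{incr}) gives $1+t_J^i\ge2As$. Both values of $\Psi_J$ vanish, and so do $\Gamma_1$ and $\Gamma_2$.

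In the remaining case, $e_i\le c_1/s$ and $1+M<4As$. Put $w'=H(t_J^i)-H(t_J^i-D_{JK}^i)$. By (\ref{incr}) and Taylor's formula,
\begin{align*}
w'-w&=\{H'(M)-H'(M-D)\}h_{iJ}+H'(M-D)k_i+O(s^2e_i^2),\\
f(t_J^i)&=f(M)+f'(M)h_{iJ}+O(se_i^2).
\end{align*}
In particular $w'-w=O(se_i)$, and so
\[
f(t_J^i)G_J(w')=f(M)G_J(w')+f'(M)G_J(w)h_{iJ}+O(se_i^2).
\]
Also $(w')_-\le Cs(D^i_{JK})_-\le Cs\Delta_i$. Applying (\ref{semi}) and $f\le C/s$ proves (\ref{upper2}).

\medskip\noindent\textit{Step 3: the total remainder.}
We show that
\begin{equation}\label{total}
\sum_i\E\Big[|g_J^i-g_J-l_i|+\sum_{j\ne J}g_j^i\Big]\le Cs .
\end{equation}

First consider the weight. Since $\nu_J^i\le\nu_J(1+\xi_{iJ}'^2)^{1/2}$ and $\varphi_s(cx)\ge c^3\varphi_s(x)$ for $0\le c\le1$,
\[
L_J-L_J^i\le\varphi_s(\xi_{iJ}/\nu_J)+\tfrac32\xi_{iJ}'^2L_J .
\]
If $L_J=0$, the weight cannot increase. Otherwise $(\lambda_J^i-\lambda_J)_+\le2(L_J-L_J^i)_+/L_J$, as one checks separately for $L_J\le2\epsilon_N$ and $L_J>2\epsilon_N$. Hence $\sum_i\E'(\lambda_J^i-\lambda_J)_+\le5$, whatever $\epsilon_N$ is.

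Next consider $\Delta_i$. The index set is symmetric, so $\Delta_i\le2\{\max_jt_j^i-(t_J^i)_+\}$. The variable $\max_jt_j^i$ has the same law as $M$. Moreover,
\[
(t_J^i)_+\ge M+h_{iJ}-C(1+M)e_i^2 .
\]
This follows from (\ref{incr}) if $e_i\le1/10$, and otherwise the right side is negative for large $C$. Since $\sum_i\E'h_{ij}=-S_j/V_j$, Lemma \ref{le1}(a) gives
\[
\sum_i\E\Delta_i\le C\,\E(1+M+|S_J|/\nu_J)\le Cs,\qquad \Big|\sum_i\E l_i\Big|\le Cs .
\]
Thus $\sum_i\E R_i\le Cs$. At most one $g_j^i$ is positive, and $g_j^i\le(D_{jJ}^i)_+$ for $j\ne J$. So $\sum_{j\ne J}g_j^i\le\Delta_i/(1-r)$.

Finally, $\E\sum_jg_j^i=\E g_J$, because replacing a row preserves the law of the data. Therefore
\[
\E(g_J+l_i+R_i-g_J^i)=\E l_i+\E R_i+\E\sum_{j\ne J}g_j^i .
\]
The sum of the right side over $i$ is at most $Cs$. The variable on the left is nonnegative by (\ref{upper}), so the one-sided expansion yields the two-sided bound (\ref{total}).

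\medskip\noindent\textit{Step 4: integration by parts.}
Fix $\delta\in(0,1)$; the constants below do not depend on it. Let $[y]$ denote $y$ clipped to $[-\delta/s,\delta/s]$. Row $i$ is centered and independent of $g_j^i$ and $V_j^i$, so $\E(\xi_{ij}g_j^i/V_j^i)=0$. We have $V_j^i\ge1/2$, $\sum_jg_j^i\le C/s$ and $|y-[y]|\le(s/\delta)y^2\ind\{|y|>\delta/s\}$. By the same independence and (\ref{ui}),
\[
\Big|\sum_i\E\sum_j[\xi_{ij}/V_j^i]\,g_j^i\Big|\le\frac C\delta\,\omega\Big(\frac{\delta N^{1/2}}{2s}\Big)\to0 .
\]
The clipped factors are at most $\delta/s$ in absolute value, so (\ref{total}) gives
\[
\sum_i\E\,[\xi_{iJ}/V_J^i](g_J+l_i)=O(\delta)+o(1).
\]
Put $y_{ij}=\xi_{ij}/V_j$. By (\ref{incr}), $|[\xi_{iJ}/V_J^i]-[y_{iJ}]|\le C\delta\min(1,e_i^2)$, while $|g_J+l_i|\le C(1+e_i)$. It follows that
\begin{equation}\label{clipped}
\E\sum_i[y_{iJ}](g_J+\E'l_i)=O(\delta)+o(1).
\end{equation}
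Both $g_J$ and $l_i$ vanish unless $L_J\le2\epsilon_N$. In that case $\sum_iy_{iJ}^2\ind\{|y_{iJ}|>\delta/s\}\le16\epsilon_N/\delta$. Since $g_J\le C/s$ and $\sum_i(\E'l_i)^2\le C$, removing the clipping changes (\ref{clipped}) by at most $C\epsilon_N/\delta^2+C(\epsilon_N/\delta)^{1/2}$. Let $N\to\infty$ and then $\delta\to0$. With $q_{jk}=\sum_iy_{ij}y_{ik}$, we obtain
\begin{equation}\label{ibp}
\E\,\lambda_J\Big\{\frac{S_J}{V_J}\Psi_J(M,D)-\Gamma_1q_{JJ}-\Gamma_2\frac{q_{JJ}-q_{JK}}{d_{JK}}\Big\}\to0 .
\end{equation}

The $q_{jk}$ are bounded by 4. By Lemma \ref{le1}(b), $q_{JJ}=1+o_p(1)$ and $q_{JK}=\hat\rho_{JK}+o_p(1)$. Write $(1-\hat\rho_{JK})/d_{JK}=1-\tau$. Then $\tau\in[0,1]$, and $\tau=0$ if $\hat\rho_{JK}\le r$. Using $S_J/V_J=M-\theta_J/V_J$ and $\psi'(t)=t\psi(t)-1$, we find
\begin{multline*}
\frac{S_J}{V_J}\Psi_J(M,D)-\Gamma_1-\Gamma_2\\
=\chi(M)\Big[\Big\{1-\frac{\theta_J\psi(M)}{V_J}\Big\}G_J(w)-G_J'(w)\Big]-\chi'(M)\psi(M)G_J(w).
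\end{multline*}
This expression is bounded, and the factor in braces is $a_J+o_p(1)$. So (\ref{stein}) and (\ref{ibp}) give
\[
\Big|\E\lambda_J(\ind\{U\le\alpha\}-\alpha^{a_J})+\E\lambda_J\tau\Gamma_2\Big|
\le C_\alpha\PP\Big\{\frac{1+M}{s}\notin[1/A,A]\Big\}+o(1),
\]
where $C_\alpha$ does not depend on $A$. The term $\E\lambda_J\tau\Gamma_2$ is nonnegative, and it tends to zero under the additional hypothesis. Letting $A\to\infty$ proves both claims.
\end{proof}

We also need to compare $L_J$ with $\hat L$. We have $\varphi_s(x+y)\le8\varphi_s(x)+8y^2$, $\varphi_s(2x)\le8\varphi_s(x)$ and $\varphi_s\le\max(1,s/s')\varphi_{s'}$. If $\ell^*=o(N)$, Lemma \ref{le1}(b) therefore gives, on $\mathcal G$,
\begin{equation}\label{compare}
L_J\le8\max\Big(1,\frac s{1+M_2}\Big)\hat L+o_p(1),\qquad
\hat L\le64\max\Big(1,\frac{1+M_2}s\Big)\{L_J+o_p(1)\}.
\end{equation}

\medskip\noindent
\textbf{Proof of Theorem \ref{th1}}:
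If the theorem is false, there is a sequence of null models, with $N\to\infty$ and thresholds $\epsilon_N'\to0$, along which
\begin{equation}\label{contra}
\PP(U\le\alpha,\ \hat L\le\epsilon_N')>\alpha+\eta .
\end{equation}
After passing to a subsequence, one of two cases holds.

In the first case $\ell^*/N$ is bounded away from zero. The residuals with $|u_{iJ}|\ge(2N)^{-1/2}$ carry at least half of $\sum_iu_{iJ}^2=1$, so $\hat L\ge\frac12\min\{1,M_2/(2N)^{1/2}\}$. By Lemma \ref{le1}(c) and our convention for vanishing variances, $\hat L$ exceeds a positive constant with probability tending to one. This contradicts (\ref{contra}).

In the second case $\ell^*=o(N)$, and $\ell^*$ is either bounded or tends to infinity. Put $s=\sqrt{\ell^*}$. Lemma \ref{le1} gives $M=O_p(s)$ and $s/(1+M_2)=O_p(1)$. By (\ref{compare}), there is $\epsilon_N\to0$ such that $\PP(\hat L\le\epsilon_N',\ L_J>\epsilon_N)\to0$. Lemma \ref{le2} with $a_j=1$ now yields
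\[
\PP(U\le\alpha,\ \hat L\le\epsilon_N')\le\E\lambda_J\ind\{U\le\alpha\}+o(1)\le\alpha+o(1).
\]
This again contradicts (\ref{contra}). \qed

\medskip\noindent
\textbf{Proof of Corollary \ref{cor}}:
At the first false declaration, all variables with equal means are still present, and one of them leads. Deleting the variables with unequal means leaves $J$ and $M$ unchanged. It cannot decrease $D$ or increase $M_2$, so it cannot increase $U$ or $\hat L$. Hence test (\ref{test}) rejects when applied to the variables with equal means alone. Theorem \ref{th1} bounds the probability of that event. \qed

\medskip
The last lemma shows that, under (B3), the leading variable is not dominated by outliers.

\begin{lemma}\label{le3}
Assume (B3) and $s^2=1+\log p+\|\bm\theta\|_\infty^2=o(N)$. Then, in probability, $W_J\to1$, $\|\xi_J\|\to1$, $L_J\to0$ and $\hat L\to0$. Also,
\[
\PP\Big(\max_{k\ne J}\hat\rho_{Jk}\le r\Big)\to1,\qquad \log\{(1+M)/s\}=O_p(1).
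\]
If $s\to\infty$, then $\gamma(\bm\theta)\asymp s$, $M=\gamma(\bm\theta)+o_p(s)$ and $S_J\le\gamma(\bm0)+o_p(s)$.
\end{lemma}

\begin{proof}
By Lemma \ref{le1}(a), $\ell^*=O(s^2)$, so Lemma \ref{le1}(b) applies. Put $B=(N/s^2)^{1/8}\to\infty$, $b=BN^{-1/2}$ and $\omega=\omega(B)$. Then $bs=B^{-3}$. Choose $T\to\infty$ so slowly that $e^T\omega\le1$ and $T^2/B\to0$. Let
\[
\bar\xi_{ij}=\xi_{ij}\ind\{|\xi_{ij}|\le b\},\qquad \check\xi_{ij}=\xi_{ij}-\bar\xi_{ij},\qquad
\bar S_j=\sum_i(\bar\xi_{ij}-\E\bar\xi_{ij}).
\]
Hoeffding's inequality and (\ref{ui}) give
\begin{equation}\label{hoef}
\E\max_{j,k}|\langle\bar\xi_j,\bar\xi_k\rangle-\rho_{jk}|+\E\max_jb^2\#\{i:|\xi_{ij}|>b\}=O(B^{-2}+\omega^{1/2})\to0 .
\end{equation}
With Lemma \ref{le1}(b), this implies $\min_jW_j\ge1-o_p(1)$. Our main task is to prove
\begin{equation}\label{clean}
\|\check\xi_J\|=o_p(1).
\end{equation}
If $s$ is bounded, then so is $p$, and (\ref{clean}) follows from (\ref{ui}). In that case $M=O_p(1)$. By a subsequence argument, we may assume in the next three paragraphs that $s\to\infty$.

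\medskip\noindent\textit{The large entries.}
Let $S_j^\circ$ be the centered sum of the entries with $b<|\xi_{ij}|\le1/s$, and let $n_j$ count those with $|\xi_{ij}|>1/s$. Since $e^y-1-y\le e^Ty^2/T^2$ for $|y|\le T$, we have $\E\exp(TsS_j^\circ)\le\exp(e^Ts^2\omega)\le\exp(s^2)$. The same bound holds for $\E\exp(Tn_j)$. Hence $\E\max_j|S_j^\circ|\le2s/T$ and $\E\max_jn_j\le2s^2/T$. The sum of the entries counted by $n_j$ is at most $n_j^{1/2}\nu_j$ in absolute value, and its mean is at most $s\omega$ in absolute value. So $\max_j|S_j-\bar S_j|/\nu_j=o_p(s)$. Uniformly in $j$,
\begin{equation}\label{approx}
t_j=(\bar S_j+\theta_j)/W_j+o_p(s).
\end{equation}

\medskip\noindent\textit{The truncated maximum.}
Let $\bar M=\max_j(\bar S_j+\theta_j)$, $\beta=Ts$ and $F(x)=\beta^{-1}\log\sum_je^{\beta(x_j+\theta_j)}$. This function differs from $\max_j(x_j+\theta_j)$ by at most $s/T$. Its second and third partial derivatives have absolute sums at most $2\beta$ and $6\beta^2$. We interpolate as in \cite{CCK}. Differentiate $\E F(\sqrt u\,\bar S+\sqrt{1-u}\,\bm Z)$ in $u$, with $\bm Z$ independent of the data. Integrate the normal term by parts, and expand the other terms around the sum without row $i$. The summands of $\bar S$ are bounded by $2b$, and its covariances are $\rho_{jk}+O(\omega^{1/2})$. So the derivative is
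\[
O(\beta\omega^{1/2}+\beta^2Nb^3)=O(sT\omega^{1/2}+sT^2/B)=o(s).
\]
The Efron--Stein inequality and (\ref{hoef}) give $\Var\bar M\le2\E\max_j\|\bar\xi_j\|^2+2=O(1)$. Thus $\bar M=\gamma(\bm\theta)+o_p(s)$. In the same way, $\max_j\bar S_j=\gamma(\bm0)+o_p(s)$. By convexity and symmetry,
\[
\max\{\|\bm\theta\|_\infty,\gamma(\bm0)\}\le\gamma(\bm\theta)\le\|\bm\theta\|_\infty+\sqrt{2\log(2p)} .
\]
Sudakov's inequality now gives $\gamma(\bm\theta)\asymp s$.

\medskip\noindent\textit{A near-maximizer without outliers.}
Given the data, draw $J^*$ with probabilities $\pi_j\propto\exp\{\beta(\bar S_j+\theta_j)\}$. The entropy of $\pi$ is at most $\log(2p)$, so $\E(\bar M-\bar S_{J^*}-\theta_{J^*})\le s/T$. Omitting row $i$ from $\bar S$ changes each $\pi_j$ by a factor of at most $e^{4\beta b}\to1$, and makes the weights independent of that row. Therefore $\E\|\check\xi_{J^*}\|^2\le e^{4\beta b}\omega\to0$, and $W_{J^*}=1+o_p(1)$. By (\ref{approx}),
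\[
\gamma(\bm\theta)+o_p(s)=t_{J^*}\le M\le\gamma(\bm\theta)/W_J+o_p(s).
\]
Since $\gamma(\bm\theta)\asymp s$ and $W_J\ge1-o_p(1)$, we conclude that $W_J=1+o_p(1)$ and $M=\gamma(\bm\theta)+o_p(s)$. Lemma \ref{le1}(b) gives $\|\xi_J\|=1+o_p(1)$. Then (\ref{clean}) follows from $\|\check\xi_J\|^2=\|\xi_J\|^2-\|\bar\xi_J\|^2$ and (\ref{hoef}). Also $S_J=\bar S_J+o_p(s)\le\gamma(\bm0)+o_p(s)$.

\medskip\noindent\textit{Conclusion.}
In both cases (\ref{clean}) holds and $\log\{(1+M)/s\}=O_p(1)$. By (\ref{hoef}), $\|\xi_J\|$ and $W_J$ tend to one. Further, $L_J\le bs+\|\check\xi_J\|^2=o_p(1)$, and $\hat L=o_p(1)$ by (\ref{compare}). Finally,
\[
|\langle\xi_J,\xi_k\rangle-\langle\bar\xi_J,\bar\xi_k\rangle|
\le\big[\,\|\check\xi_J\|+b\,\#\{i:|\xi_{ik}|>b\}^{1/2}\big]\,\|\xi_k\| .
\]
By (\ref{hoef}) and Lemma \ref{le1}(b), $\hat\rho_{Jk}=\rho_{Jk}/W_k+o_p(1)$ uniformly in $k$. Hence $\max_{k\ne J}\hat\rho_{Jk}\le r_1+o_p(1)$.
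\end{proof}

\noindent
\textbf{Proof of Theorem \ref{th2}}:
(a) By Lemma \ref{le3}, $\hat L=o_p(1)$, and the cap is inactive with probability tending to one. Choose $\epsilon_N\to0$ with $\PP(L_J\le\epsilon_N)\to1$, and apply the second assertion of Lemma \ref{le2} with $a_j=1$.

(b) The roots $t_1,\ldots,t_p$ are independent, with density proportional to $(1+t^2/N)^{-(N-1)/2}$. Let $\bar F$ be the tail function of $|t_1|$. By Laplace's method, uniformly for $t/N^{1/2}$ in compact subsets of $(0,\infty)$,
\[
-\log\bar F(t)=\frac N2\log\Big(1+\frac{t^2}N\Big)+O(\log N),\qquad
-\frac{d}{dt}\log\bar F(t)\sim\frac t{1+t^2/N}.
\]
Let $M=M_1\ge M_2\ge\cdots$ be the ordered absolute roots. The variables $\log\{\bar F(M_{k+1})/\bar F(M_k)\}$ are independent exponentials with means $1/k$. It follows that $1+M^2/N\to e^{2c}$ in probability, and that $e^{-2c}M(M-M_2)$ converges to the standard exponential law.

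An index attaining $D$ must satisfy $M-t_k\le2(M-M_2)/(1-r)$, and the number of such indices is $O_p(1)$. The residual vectors are independent of the roots and of each other, and are uniform on the unit sphere in the range of $\Pi$. So $\hat\rho_{Jk}=o_p(1)$ for these indices, and $D=\{1+o_p(1)\}(M-M_2)$. Therefore $-e^{-2c}\log U=\{1+o_p(1)\}e^{-2c}MD$ converges to the standard exponential law, which is the assertion. \qed

\medskip\noindent
\textbf{Proof of Theorem \ref{th3}}:
(a) Let $j_0$ be the index with $\theta_{j_0}=\|\bm\theta\|_\infty$. Then $S_{j_0}=O_p(1)$, $W_{j_0}=1+o_p(1)$ and $\|\xi_{j_0}-\Pi\xi_{j_0}\|=o_p(1)$. With probability tending to one, $J=j_0$, $M_2=M_0$ and $D\ge(M-M_0)/2\ge\eta M/3$. Since $H'(t)>t$, we get $-\log U\ge DM/2\to\infty$. Choose $s=o(N^{1/2})$ with $\PP(1+M_0\le s)\to1$. Then $\hat L\le64\sum_i\varphi_s(\xi_{ij_0})+o_p(1)$, which is $o_p(1)$ by (\ref{ui}).

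(b) Put $a_j=1-\theta_j/\gamma(\bm\theta)\in[0,2]$. Lemma \ref{le3} and $\psi(t)\sim1/t$ show that
\[
\theta_J\psi(M)/W_J=\theta_J/\gamma(\bm\theta)+o_p(1).
\]
Choose $\epsilon_N\to0$ with $\PP(L_J\le\epsilon_N)\to1$. The second assertion of Lemma \ref{le2}, together with $\hat L=o_p(1)$, gives (\ref{power}).

Now $\theta_J=W_JM-S_J=\gamma(\bm\theta)-S_J+o_p(s)$. So the power tends to one whenever $S_J=o_p(s)$. In case (i) this follows from Lemma \ref{le1}(a) and $\nu_J=O_p(1)$. In case (ii), Lemma \ref{le3} gives
\[
\theta_J\ge\gamma(\bm\theta)-\gamma(\bm0)-o_p(s)\ge\frac{\eta}{1+\eta}\gamma(\bm\theta)-o_p(s).
\]
Thus, with probability tending to one, variable $J$ has unequal means. Lemma \ref{le1}(a), applied to the $p^{o(1)}$ such variables, gives $S_J=o_p(\sqrt{\log p})=o_p(s)$. \qed

\end{document}
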